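# Minimax Dynamic Regret of Safe Distributed Online Optimization for Convex and Non-convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents must track the minimizers of a time-varying sum of local losses on $\mathbb R^d$ without ever leaving an unknown polytope. In each round, an agent sees one local gradient and one noisy value of the constraints. Chang, Chaudhary, Kalathil and Shahrampour bounded the dynamic regret by $\tilde O(T^{2/3}+T^{1/3}C_T^*)$ for convex losses and by $\tilde O(T^{2/3}+T^{2/3}C_T^*)$ for reparameterized losses, where $C_T^*$ is the path-length of the minimizers. We prove $\tilde O(\sqrt T+C_T^*)$ in both settings, without knowledge of $C_T^*$. For convex losses on a graph of diameter $D$, the leading terms are $d^{3/2}\sqrt{mT}$ and $m(D+1)\sqrt d\,C_T^*$. We show that both are optimal up to logarithmic factors on every connected graph. We do not know an efficient implementation of the optimal algorithm, but a variant that solves polynomially many convex programs attains $\tilde O(\sqrt T+T^{3/8}\sqrt{C_T^*}+C_T^*)$.

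## I. Introduction

In online optimization, a learner commits to an action $x_t$ and then pays $f_t(x_t)$, where the loss $f_t$ is chosen by an adversary who may react to the past. *Static* regret compares the total loss over $T$ rounds with that of the best fixed action. *Dynamic* regret compares it with the loss of a sequence of feasible minimizers $x_t^*$ of the functions $f_t$. Dynamic regret can be small only if this sequence is regular, and we measure regularity by the path-length
$$C_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$
When minimizers are not unique, our upper bounds hold for every choice of them.

### A. Safe Distributed Online Optimization

We study the problem of Chang et al. [1], which adds two requirements to this game.

(i) **Distributed Setting:** The loss is a sum $f_t=\sum_{i=1}^m f_{i,t}$. Agent $i$ plays $x_{i,t}$, observes $\nabla f_{i,t}(x_{i,t})$, and talks only to its neighbors. Each agent $j$ is judged on the whole sum:
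$$\mathbf{Reg}_{j,T}=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(x_t^*)\big).$$

(ii) **Safety Constraints:** Every action must lie in $\mathcal X^s=\{x\in\mathbb R^d:Ax\le b\}$, and $x_t^*$ minimizes $f_t$ over this set. The vector $b\in\mathbb R^n$ is known. The matrix $A$ is seen only through the noisy values $Ax_{i,t}+\varepsilon_{i,t}$.

The algorithm of [1] explores for $T^{2/3}$ rounds and then runs distributed gradient descent. Its regret is $O(T^{2/3}\sqrt{\log T}+T^{1/3}C_T^*)$ in the convex setting and $O(T^{2/3}\sqrt{\log T}+T^{2/3}C_T^*)$ in the non-convex setting.

### B. Contributions

1) We give a deterministic algorithm that, with high probability, is safe and has regret $\tilde O(\sqrt T+C_T^*)$ for convex losses (Theorem 4). The algorithm maintains a distribution of candidate minimizers. Every point of a certain convex set around its mean is good enough for tracking, so the agents can choose the point of that set at which the constraints are least certain. No exploration phase is needed.

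2) We prove matching lower bounds on every connected graph (Theorem 5). For long horizons, they determine the dependence on $T$, $C_T^*$, the dimension, the number of agents, the diameter, the noise and the safety gap, up to logarithms.

3) We give a variant based on convex programming with regret $\tilde O(\sqrt T+T^{3/8}\sqrt{C_T^*}+C_T^*)$ (Theorem 6).

4) We prove the same rates under the non-convex assumptions of [1], and more generally for quasar-convex losses (Theorem 7). We also obtain $\tilde O(\sqrt T+C_T^*)$ for any known bi-Lipschitz reparameterization that makes the losses and the true safe set convex (Theorem 8).

All proofs are in the Appendix.

## II. Related Literature

**I) Centralized Online Optimization:** With known constraints, gradient descent has regret $O(\sqrt T(1+C))$ against any sequence of path-length $C$ [2]. The optimal rate against arbitrary sequences is $\sqrt{T(1+C)}$ [3]. Against minimizers, $O(1+C_T^*)$ is attainable for smooth strongly convex losses [4], for smooth losses with interior minimizers, or when whole functions are revealed [5]. For a fixed target, low-regret cutting-plane methods [6] attain regret $O(\sqrt d)$ [7].

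Our tracking step uses the work functions of convex body chasing [8], [9]. Its potential is a Gaussian version of Sellke's [8], and its stability argument follows the perturbed-leader method [10].

**II) Distributed Online Optimization:** Distributed mirror descent has dynamic regret $O(\sqrt T(1+C_T^*))$ on a known set [11]. Lower bounds that turn distance in the graph into delay appear in [12]. We handle delay by interleaving copies of an algorithm, as in [13]. Delayed least-squares estimation of a safety constraint over a network is used for linear bandits in [14].

**III) Non-convex Online Optimization:** For losses that become convex after a compatible reparameterization, gradient descent has static regret $O(T^{2/3})$ [15], recently improved to $O(\sqrt T)$ [16]. Dynamic regret for quasar-convex losses [17] is studied in [18]. These works have one agent and a known feasible set.

**IV) Safe Online Optimization:** Chaudhary and Kalathil [19] obtained static regret $\tilde O(T^{2/3})$. Hutchinson, Chen and Alizadeh [20] improved it to $\tilde O(d\sqrt T)$, or $\tilde O(d^{3/2}\sqrt T)$ in polynomial time, for one agent who observes whole loss functions. We borrow their idea of choosing an optimistic point and scaling it toward the baseline action.

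| Reference | Network | Constraints | Loss feedback | Regret type | Bound |
|---|---|---|---|---|---|
| [3] | no | known | gradient | dynamic | $\sqrt{T(1+C_T^*)}$ |
| [16], non-convex | no | known | gradient | static | $\sqrt T$ |
| [20] | no | unknown | function | static | $\sqrt T$ |
| [1], convex | yes | unknown | gradient | dynamic | $T^{2/3}+T^{1/3}C_T^*$ |
| [1], non-convex | yes | unknown | gradient | dynamic | $T^{2/3}+T^{2/3}C_T^*$ |
| **This work**, both | yes | unknown | gradient | dynamic | $\sqrt T+C_T^*$ |

*Table I: Rates in $T$ and $C_T^*$, without logarithmic or dimension factors.*

**Remark 1.** As in [1], our comparators are minimizers, and our proofs use this fact. We claim no bound against arbitrary sequences, so there is no conflict with the lower bound of [3].

## III. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | the set $\{1,\dots,m\}$ |
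| $\mathbb B$ | the Euclidean ball of radius $L$ about the origin |
| $\lVert x\rVert_V$ | $\sqrt{x^\top Vx}$ |
| $z^+,\ z^-$ | $\max\{z,0\},\ \max\{-z,0\}$ |
| $a_k,\ \mathbf e_l$ | row $k$ of $A$, basis vector $l$ |
| $J_q$ | the Jacobian of $q$ |

The symbol $\tilde O$ hides logarithmic factors. When only $T$ and $C_T^*$ are displayed, it also hides polynomial factors in the other parameters. We assume $T\ge4$ and break ties lexicographically.

### B. Central Sets and Work Functions

**Definition 1.** Let $\mu$ be a probability measure on $\mathbb B$ with mean $\bar u$. Its *central set* is
$$Z(\mu)=\Big\{y:\ |\langle g,y-\bar u\rangle|\le\tfrac14\,\mathbb E_{u\sim\mu}|\langle g,u-\bar u\rangle|\ \text{ for all }g\in\mathbb R^d\Big\}.$$

This is a shrunken copy of the classical centroid body. It is compact, convex and symmetric about $\bar u$.

**Definition 2.** Put
$$s=48\sqrt{\log T},\qquad \Lambda=s\big(\sqrt d+\sqrt{2\log T}\big),\qquad \psi(z)=\max\{z,16z\},$$
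and let $\theta\sim N(0,s^2I)$. A *tracker* starts with $\Psi_1=0$ on $\mathbb B$. Its step $t$ has two parts.

- It receives a nonempty compact set $O_t\subseteq\mathbb B$ and outputs the law $\mu_t$ of $\arg\min_{v\in O_t}\{\Psi_t(v)-\langle\theta,v\rangle\}$.
- It receives a *cut* $h_t(u)=\langle g_t,u-y_t\rangle$, where $\|g_t\|\le1$ and $y_t\in\mathbb B$, and sets
$$\Psi_{t+1}(u)=\min_{v\in O_t}\big\{\Psi_t(v)+\psi(h_t(v))+\Lambda\|u-v\|\big\}.\tag{1}$$

The sets $O_t$ need not be convex. The output is a distribution and not a sample, so the tracker is deterministic.

### C. Network Structure

The agents form a connected undirected graph of diameter $D$. Neighbors exchange messages once per round, after the feedback. Put $\tau=2D+1$.

In place of the gossip averaging of [1], we add along a fixed breadth-first spanning tree. An agent at depth $k\ge1$ sends its subtree's total for round $t$ to its parent at the end of round $t+D-k$. The root then passes the grand total down the tree. Thus every agent knows the round-$t$ sums of all gradients and all constraint observations before round $t+\tau$. Each message has $d+n$ entries.

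**Remark 2.** Let $P$ be a gossip matrix for the graph, with second largest singular value $\beta$ as in [1]. If $D\geq2$, then $P^{D-1}$ has a zero entry, so $\beta^{D-1}\ge1/m$. Hence $D\le1+(\log m)/(1-\beta)$.

## IV. Safe Set Estimation

### A. Assumptions

**Assumption 1.** $\mathcal X^s\subseteq\mathbb B$, and $\|a_k\|\le L_A$ for all $k\in[n]$.

**Assumption 2.** Given the past and the actions of round $t$, each coordinate of $\frac1m\sum_i\varepsilon_{i,t}$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$.

If each agent's noise is conditionally $R$-sub-Gaussian, Hölder's inequality gives $\sigma=R$. If the noises are also conditionally independent across agents, then $\sigma=R/\sqrt m$.

**Assumption 3.** The agents know a baseline action $x^s$ and its value $Ax^s<b$.

We translate $x^s$ to the origin, which at most doubles $L$. The safety gap is then $\Delta=\min_kb_k>0$.

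### B. Explore and Estimate

In our algorithms all agents play the same action $x_t\in\mathbb B$. Let $\bar o_t\in\mathbb R^n$ be the average of their observations. Fix $\delta\in(0,1)$ and put
$$\lambda=\sigma^2/L_A^2,\qquad \iota=\log(1+TL^2/\lambda),\qquad \rho=\sigma\Big(1+\sqrt{d\iota+2\log(n/\delta)}\Big).$$
Let $V_t=\lambda I+\sum_{t'\le t}x_{t'}x_{t'}^\top$, with $V_t=\lambda I$ for $t\le0$. Before round $t$, every agent can compute
$$\hat a_{k,t}=V_{t-\tau}^{-1}\sum_{t'\le t-\tau}\bar o_{t',k}\,x_{t'},\qquad M_t=\rho V_{t-\tau}^{-1/2},\qquad w_t(x)=\|M_tx\|.$$
We call $w_t$ the *width*. The pessimistic and optimistic sets are
$$\mathcal P_t=\{x\in\mathbb B:\langle\hat a_{k,t},x\rangle+w_t(x)\le b_k\ \forall k\},\qquad 
\mathcal O_t=\{x\in\mathbb B:\langle\hat a_{k,t},x\rangle-w_t(x)\le b_k\ \forall k\}.$$
Both are compact and contain the origin.

**Lemma 1.** Under Assumptions 1–3, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $\mathcal P_t\subseteq\mathcal X^s\subseteq\mathcal O_t$ for all $t\in[T]$. Moreover, for every $\Gamma>0$,
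$$\sum_{t=1}^T\min\Big\{1,\frac{\Gamma w_t(x_t)}\Delta\Big\}\le\Xi(\Gamma):=\frac32\tau d\iota+\frac{\Gamma\rho}\Delta\sqrt{2d\iota T}.$$

The set $\mathcal O_t$ is generally not convex. An average of optimistic points can be infeasible and still have a tiny width, in which case playing near it teaches almost nothing. Maximizing the width over the central set resolves this difficulty.

**Lemma 2.** Let $\mu$ be supported on $\mathcal O_t$, let $y$ maximize $w_t$ over $Z(\mu)$, and let $\Gamma=11\sqrt d$. Then
$$x=\frac{\Delta}{\Delta+\Gamma w_t(y)}\,y\tag{2}$$
belongs to $\mathcal P_t$, and $\|x-y\|\le L\min\{1,\Gamma w_t(x)/\Delta\}$.

## V. Dynamic Regret Analysis for the Convex Setting

Every agent runs the following procedure on the same data.

> **Algorithm 1: Distributed safe tracking.** Keep $\tau$ trackers, and use tracker number $t \bmod\tau$ in round $t$.
>
> 1. If $t>\tau$, give the tracker the cut $h_{t-\tau}$.
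> 2. Give it the set $\mathcal O_t$ and obtain $\mu_t$.
> 3. Let $y_t$ maximize $w_t$ over $Z(\mu_t)$. Play the point $x_t$ given by (2).
> 4. Send the local gradient and the constraint observation along the tree. The cut of this round is $h_t(u)=\langle g_t,u-y_t\rangle$, with $g_t=\nabla f_t(x_t)/(mG)$.

**Assumption 4.** Each $f_{i,t}$ is convex, and its gradients (or the subgradients returned) have norm at most $G$ on $\mathcal X^s$.

**Lemma 3.** Let $I$ be an interval of at most $T$ steps of a tracker. Let $u_t\in O_t$ for $t\in I$, and let $P_I$ be the path-length of this sequence. Then
$$\sum_{t\in I}\psi(h_t(u_t))\ge\sum_{t\in I}\big(8\,\mathbb E_{\mu_t}h_t^+-2\,\mathbb E_{\mu_t}h_t^-\big)-\Lambda(3L+P_I).$$

The summands on the right are nonnegative for *every* choice of $y_t\in Z(\mu_t)$. This freedom is what allows step 3 to explore.

**Theorem 4.** Suppose Assumptions 1–4 hold. With probability at least $1-\delta$, all actions of Algorithm 1 lie in $\mathcal X^s$, and every agent $j$ satisfies
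$$\mathbf{Reg}_{j,T}\le mG\Big[\tau\Lambda\,(3L+C_T^*)+16L\,\Xi(11\sqrt d)\Big].$$
For $\sigma=R/\sqrt m$, this is
$$\tilde O\Big(\frac{GLR}{\Delta}\,d^{3/2}\sqrt{mT}\;+\;mG\tau\sqrt d\;C_T^*\;+\;mG\tau dL\Big).$$

The topology does not enter the $\sqrt T$ term, and the last term grows only polylogarithmically in $T$. The first two terms cannot be improved by more than logarithmic factors.

**Theorem 5.** Fix a connected graph, $d\ge2$, positive $G,L,R,\Delta$, and $C\ge0$. Let $n=2d$ and $L_A=5\sqrt d\,\Delta/L$, and let the noises be independent $N(0,R^2I)$. Consider the instances that satisfy Assumptions 1–4 and have a minimizer sequence with $C_T^*\le C$. Suppose that on each of them a possibly randomized algorithm is, with probability at least $0.99$, safe with $\max_j\mathbf{Reg}_{j,T}\le\mathcal R$.

(a) If $T\ge d\tau(1+C/L)$, then $\mathcal R\ge mG\tau\sqrt d\,(L+C)/60$.

(b) If $T$ exceeds a threshold depending only on $d$ and $R/\Delta$, then for an absolute constant $c>0$,
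$$\mathcal R\ge c\,\frac{GLR}\Delta\,d^{3/2}\sqrt{\frac{mT}{\log(mT)}}.$$

Part (b) uses smooth losses that depend on past observations, which Theorem 4 allows. It does not settle the power of $d$ for losses fixed in advance. Compared with the $\tilde O(d\sqrt T)$ bound of [20], it shows that observing a gradient instead of the whole function costs a factor $\sqrt d$, up to logarithms.

Algorithm 1 optimizes over non-convex sets, and we do not claim that it runs in polynomial time. The following variant needs only convex programming.

**Theorem 6.** Suppose Assumptions 1–4 hold and the agents share a random seed. There is an algorithm that solves polynomially many second-order cone programs of polynomial size per round and that, with probability at least $1-2\delta$, is safe and satisfies
$$\mathbf{Reg}_{j,T}=\tilde O\big(\sqrt T+T^{3/8}\sqrt{C_T^*}+C_T^*\big)\qquad\forall j\in[m].$$

This bound is at most $\tilde O(\sqrt T+T^{1/4}C_T^*)$, so it also improves both terms of [1].

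## VI. Dynamic Regret Analysis for the Non-convex Setting

The non-convex theorem of [1] rests on its Assumptions 5–9. They imply the following condition, with $G=WG_F$ in the notation of [1].

**Assumption 5.** There is an unknown $C^1$-diffeomorphism $q$ from $\mathcal X^s$ onto its image that is $W$-Lipschitz, has $\|J_q^{-1}\|\le W$, and maps compact convex sets to convex sets. Each $f_{i,t}$ equals $\tilde f_{i,t}\circ q$ with $\tilde f_{i,t}$ convex and differentiable, and $\|\nabla f_{i,t}\|\le G$.

**Theorem 7.** Suppose Assumptions 1–3 hold, $\|\nabla f_{i,t}\|\le G$ on $\mathcal X^s$, and the global losses are quasar-convex: for some $\kappa>0$,
$$\kappa\big(f_t(x)-f_t(x_t^*)\big)\le\langle\nabla f_t(x),x-x_t^*\rangle\qquad\forall x\in\mathcal X^s.\tag{3}$$
Then Theorems 4 and 6 hold, for the same algorithms, with their bounds divided by $\min\{\kappa,1\}$. Assumption 5 implies (3) with $\kappa=W^{-2}$. In particular, Algorithm 1 has regret $\tilde O(\sqrt T+C_T^*)$ in the non-convex setting of [1].

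**Remark 3.** In [1], $q$ is also $C^3$ with a diagonal Jacobian. For $d\ge2$, this forces $q$ to be affine. Indeed, $q$ maps segments to segments (see the proof of Theorem 7). So for $k\ne l$ and interior $x$, both ratios $q_l'(x_l+z)/q_k'(x_k\pm z)$ are constant for small $z$. Hence $q_l''/q_l'=\pm q_k''/q_k'$ for both signs, and $q_l''=0$.

To cover nonlinear maps such as those of [15], we now ask only that the image of the true safe set be convex. In exchange, the map must be known.

**Assumption 6.** The agents know a $C^1$-diffeomorphism $q$ of $\mathbb R^d$, with $q(0)=0$, such that $q$ and $q^{-1}$ are $W$-Lipschitz. The set $q(\mathcal X^s)$ is convex. On $\mathcal X^s$, each $f_{i,t}$ equals $\tilde f_{i,t}\circ q$ with $\tilde f_{i,t}$ convex and differentiable, and $\|\nabla f_{i,t}\|\le G$.

Geometric programming is an example, up to translation. Take posynomial losses on a box in the positive orthant, cut by unknown constraints with nonnegative coefficients. Let $q$ be the coordinatewise logarithm, with each coordinate extended affinely beyond its range in the box.

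**Theorem 8.** Suppose Assumptions 1–3 and 6 hold. There is a deterministic algorithm that, with probability at least $1-\delta$, is safe and satisfies $\mathbf{Reg}_{j,T}=\tilde O(\sqrt T+C_T^*)$ for all $j\in[m]$.

The constraints are nonlinear in the coordinates $q(x)$, so Lemma 2 does not apply. The proof replaces it with a geometric argument that uses the convexity of $q(\mathcal X^s)$.

## Conclusion

The costs of learning the constraints and of following the minimizers are additive, and the optimal dynamic regret is $\tilde\Theta(\sqrt T+C_T^*)$. Two questions remain open. One is whether this rate is attainable in time polynomial in $d$. The other is whether Theorem 8 holds when $q$ is unknown.

## Appendix

### A. Preliminaries

**Theorem 9** (Theorem 2 in [21]). Let $o_t=\langle a,x_t\rangle+\varepsilon_t$, where $x_t$ is predictable, $\varepsilon_t$ is conditionally centered and $\sigma$-sub-Gaussian, and $\|a\|\le L_A$. Let $\hat a_t=V_t^{-1}\sum_{t'\le t}o_{t'}x_{t'}$. With probability at least $1-\delta$, for all $t\ge0$,
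$$\|\hat a_t-a\|_{V_t}\le\sigma\sqrt{\log(\det V_t/\lambda^d)+2\log(1/\delta)}+\sqrt\lambda L_A.$$

We also use three classical facts.

- *Anderson's inequality.* Among Euclidean balls of a given radius, the one centered at the mean has the largest Gaussian measure.
- *The Paley–Zygmund inequality.* If $X\ge0$, then $\Pr(X>\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
- *Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have dual norm one.

**Lemma 10.** Let $\theta$ be as in Definition 2.

(i) If $\|v\|\le16$ and $\phi:\mathbb R^d\to[0,2L]$ is measurable, then
$$\tfrac12\mathbb E\phi(\theta)-L/T\le\mathbb E\phi(\theta+v)\le2\,\mathbb E\phi(\theta)+2L/T.$$

(ii) $\mathbb E(\|\theta\|-\Lambda)^+\le34/T$.

*Proof.* (i) Assume $v\ne0$, and let $a=\|v\|/s\le1/(3\sqrt{\log T})<1/2$. Under the law of $\theta+v$, the logarithm of its density relative to the law of $\theta$ is $N(a^2/2,a^2)$. Since $(\log2)/a-a/2\ge1/(2a)$, this density exceeds $2$ with probability at most $e^{-1/(8a^2)}\le1/T$. This gives the upper bound. The lower bound is the upper bound applied to $\phi(\cdot+v)$ and the shift $-v$.

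(ii) Gaussian concentration gives $\Pr(\|\theta\|>s(\sqrt d+z))\le e^{-z^2/2}$. With $z_0=\sqrt{2\log T}$, the expectation is at most $s\int_{z_0}^\infty e^{-z^2/2}dz\le s/(Tz_0)\le34/T$. ∎

**Lemma 11.** Let $u\sim\mu$ and $v=u-\bar u$.

(i) If $y\in Z(\mu)$ and $h(u)=\langle g,u-y\rangle$, then $\mathbb Eh^-\le2\,\mathbb Eh^+$.

(ii) Let $y\in Z(\mu)$. If $X$ is affine, $\phi\ge0$, and $X\le\phi$ holds $\mu$-almost surely, then $X(y)\le\frac32\mathbb E\phi$. In particular, $Z(\mu)\subseteq\mathbb B$.

(iii) Let $w(x)=\|Mx\|$ and $\zeta\in\mathbb R^d$, and put $z_\zeta=\mathbb E[\operatorname{sign}(\langle\zeta,Mv\rangle)\,v]$. Both points $\bar u\pm z_\zeta/4$ lie in $Z(\mu)$. If $w\le S$ at both, then $w(\bar u)\le S$ and $\mathbb E|\langle\zeta,Mv\rangle|\le4S\|\zeta\|$.

*Proof.* (i) By Definition 1, $|\mathbb Eh|\le\frac14\mathbb E|h-\mathbb Eh|\le\frac14(\mathbb E|h|+|\mathbb Eh|)$. Hence $3(\mathbb Eh^--\mathbb Eh^+)\le\mathbb Eh^-+\mathbb Eh^+$.

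(ii) We have
$$X(y)\le\mathbb EX+\tfrac14\mathbb E|X-\mathbb EX|=\tfrac12\mathbb EX+\tfrac12\mathbb E\max\{X,\mathbb EX\},$$
and $\max\{X,\mathbb EX\}\le\phi+\mathbb E\phi$. For the last claim, take $X=\langle g,\cdot\rangle-L$ with $\|g\|=1$, and $\phi=0$.

(iii) Membership follows from $|\langle g,z_\zeta\rangle|\le\mathbb E|\langle g,v\rangle|$. The triangle inequality gives $w(\bar u)\le S$ and $w(z_\zeta)\le4S$. Finally, $\mathbb E|\langle\zeta,Mv\rangle|=\langle\zeta,Mz_\zeta\rangle$. ∎

### B. Safe Distributed Set Estimation

*Proof of Lemma 1.* All actions lie in $\mathbb B$, so $\log(\det V_T/\lambda^d)\le d\iota$. Apply Theorem 9 to each row with confidence parameter $\delta/n$. By Cauchy–Schwarz, $|\langle\hat a_{k,t}-a_k,x\rangle|\le w_t(x)$ for all $k,t,x$. This gives the inclusions.

For the sum, note that
$$\sum_{t=1}^T\log\frac{\det V_t}{\det V_{t-\tau}}\le\tau d\iota.$$
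So at most $\tau d\iota/\log2\le\frac32\tau d\iota$ rounds have $\det V_t>2\det V_{t-\tau}$. Each of them contributes at most $1$.

In every other round, the eigenvalues of $V_{t-\tau}^{-1/2}V_tV_{t-\tau}^{-1/2}$ are at least $1$ and have product at most $2$. Thus $V_t\preceq2V_{t-\tau}$, and
$$w_t(x_t)^2\le2\rho^2\|x_t\|_{V_t^{-1}}^2=2\rho^2\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le2\rho^2\log\frac{\det V_t}{\det V_{t-1}}.$$
These terms sum to at most $2\rho^2d\iota$. Cauchy–Schwarz completes the proof. ∎

We will use the following *scaling fact* several times. Let $F$ be positively homogeneous, $c\ge0$, and $\gamma=\Delta/(\Delta+c)$. Since $b_k\ge\Delta$,
$$F(y)\le b_k+c\ \Longrightarrow\ F(\gamma y)\le b_k,\qquad\text{and}\qquad1-\gamma=\gamma c/\Delta.\tag{4}$$

*Proof of Lemma 2.* Lemma 11(iii) applies with $S=w_t(y)$ for every $\zeta$. Averaging over $\zeta\sim N(0,I)$ gives $\sqrt{2/\pi}\;\mathbb E_\mu w_t(v)\le4S\sqrt d$. Therefore
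$$\mathbb E_\mu w_t(u)\le(1+\sqrt{8\pi d})\,w_t(y).$$
On $\mathcal O_t$, the affine function $\langle\hat a_{k,t},\cdot\rangle-b_k$ is at most $w_t$. By Lemma 11(ii),
$$\langle\hat a_{k,t},y\rangle+w_t(y)\le b_k+\Big(1+\tfrac32(1+\sqrt{8\pi d})\Big)w_t(y)\le b_k+\Gamma w_t(y).$$
Apply (4) with $c=\Gamma w_t(y)$. It gives $x\in\mathcal P_t$ and $1-\gamma=\Gamma w_t(x)/\Delta$. Since $y\in\mathbb B$, we have $\|x-y\|\le L(1-\gamma)\le L$. ∎

The algorithms of Theorems 6 and 8 begin with a *warm-up of size $N_0$*. The agents play each point $(\Delta/L_A)\mathbf e_l$, $l\in[d]$, for $N_0$ rounds, and then play the origin for $\tau$ rounds. These actions are safe, and they cost at most $2mGL(dN_0+\tau)$ in regret. Afterwards,
$$\|M_t\|\le\frac{\rho L_A}{\Delta\sqrt{N_0}}.\tag{5}$$

### C. Convex Part

*Proof of Lemma 3.* Define the potential
$$\Phi_t=\mathbb E\min_{u\in\mathbb B}\{\Psi_t(u)-\langle\theta,u\rangle\}.$$

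**One step.** Fix $t$, and drop it from $g_t,y_t,h_t,\mu_t$. Put
$$F(\theta)=\min_{v\in O_t}\{\Psi_t(v)-\langle\theta,v-y\rangle\},$$
and let $v_\theta$ be the minimizer. Then $v_\theta\sim\mu$, and $\mathbb EF(\theta)\ge\Phi_t$ because $\mathbb E\theta=0$.

The function $\alpha\mapsto F(\theta-\alpha g)$ is a minimum of affine functions, and $h(v_{\theta-\alpha g})$ is a supergradient at $\alpha$. This supergradient is therefore nonincreasing in $\alpha$, and its integrals are the increments of the function. No convexity of $O_t$ or $\Psi_t$ is needed. Since $\psi(z)\ge\alpha z$ for all $\alpha\in[1,16]$,
$$\begin{aligned}
\min_{v\in O_t}\{\Psi_t(v)+\psi(h(v))-\langle\theta,v-y\rangle\}
&\ge\max_{\alpha\in[1,16]}F(\theta-\alpha g)\\
&=F(\theta)+\int_0^{16}h^+(v_{\theta-\alpha g})\,d\alpha-\int_0^1h^-(v_{\theta-\alpha g})\,d\alpha.
\end{aligned}$$
By Lemma 10(i), the expectation of the last line is at least
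$$\Phi_t+8\,\mathbb E_\mu h^+-2\,\mathbb E_\mu h^--18L/T.$$
For $u,v\in\mathbb B$, we have $\Lambda\|u-v\|-\langle\theta,u-v\rangle\ge-2L(\|\theta\|-\Lambda)^+$. Together with (1) and Lemma 10(ii), this yields
$$\Phi_{t+1}\ge\Phi_t+8\,\mathbb E_\mu h^+-2\,\mathbb E_\mu h^--86L/T.\tag{6}$$

**Summation.** Let $I=\{t_1,\dots,t_2\}$. The function $\Psi_{t_1}$ is $\Lambda$-Lipschitz, so
$$\Phi_{t_1}\ge\Psi_{t_1}(u_{t_1})-2L\Lambda-Ls\sqrt d.$$
Taking $v=u_t$ in (1) at each step gives
$$\Phi_{t_2+1}\le\Psi_{t_2+1}(u_{t_2})\le\Psi_{t_1}(u_{t_1})+\sum_{t\in I}\psi(h_t(u_t))+\Lambda P_I.$$
Now sum (6) over $I$ and use $s\sqrt d+86\le\Lambda$, which holds for $T\ge4$. ∎

*Proof of Theorem 4.* Work on $\mathcal E$. Lemma 2 gives $x_t\in\mathcal P_t\subseteq\mathcal X^s$, so all actions are safe. Put
$$r_t=\langle g_t,x_t-x_t^*\rangle,\qquad e_t=\|x_t-y_t\|.$$
Since $x_t$ is feasible and $f_t$ is convex,
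$$0\le f_t(x_t)-f_t(x_t^*)\le mG\,r_t.\tag{7}$$
The function $\psi$ is increasing and $16$-Lipschitz, and $\psi(-r_t)=-r_t$ because $r_t\ge0$. Hence
$$\psi(h_t(x_t^*))\le\psi(-r_t+e_t)\le-r_t+16e_t.\tag{8}$$

Apply Lemma 3 to each of the $\tau$ trackers with $u_t=x_t^*\in\mathcal O_t$. Each subsequence has path-length at most $C_T^*$. By Lemma 11(i), $8\mathbb E_{\mu_t}h_t^+-2\mathbb E_{\mu_t}h_t^-\ge0$. Adding the $\tau$ inequalities and using (8), we get
$$\sum_{t=1}^Tr_t\le\tau\Lambda(3L+C_T^*)+16\sum_{t=1}^Te_t.$$
Lemmas 1 and 2 give $\sum_te_t\le L\,\Xi(11\sqrt d)$. The theorem follows from (7). ∎

*Proof of Theorem 5(a).* Take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. So one of the two, say $j$, has a set $\mathcal F$ of at least $m/2$ agents at distance at least $D/2$. Let $k=\max\{1,\lceil D/2\rceil\}$, so that $\tau/5\le k\le\tau$. Feedback received in $\mathcal F$ in round $t$ cannot affect agent $j$'s action before round $t+k$.

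Let $\mathcal X^s=[-L/\sqrt d,L/\sqrt d]^d$, with rows scaled so that all right-hand sides equal $\Delta$. Use
$$N=1+\lfloor C/(2L)\rfloor\ge(L+C)/(3L)$$
epochs, each made of $d$ blocks of $k$ rounds. They fit in the horizon. In block $l$ of an epoch, draw a fresh uniform sign $\varsigma_l$ and give the agents of $\mathcal F$ the loss $-G\varsigma_l\langle\mathbf e_l,x\rangle$. All other losses, including those after the last epoch, are zero. The point $(L/\sqrt d)(\varsigma_1,\dots,\varsigma_d)$ is a minimizer throughout the epoch, so $C_T^*\le2L(N-1)\le C$.

Agent $j$'s actions in a block do not depend on the sign of that block. Condition on the noise, the algorithm's randomness and the earlier signs. Then the regret of the block is at least $mGkL/(2\sqrt d)$ with probability at least $1/2$. By comparison with a binomial variable, this happens in at least $dN/2$ blocks with probability at least $1/2$.

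This event meets the event that the algorithm is safe with regret at most $\mathcal R$. In a safe run, every block has nonnegative regret. Hence $\mathcal R\ge mGk\sqrt d\,LN/4$, which implies the claim. ∎

*Proof of Theorem 5(b).* The adversary penalizes actions far from the posterior mean of a hidden constraint vector, which limits how fast the agents can learn it. Concentration keeps the gradients of the penalty from revealing that vector, as in oracle lower bounds such as [25].

**The instances.** Let $p=d-1$ and write $x=(v,x_d)$ with $v\in\mathbb R^p$. Put
$$\chi=\sqrt{2\log(200mT)},\quad r=\frac L{2\sqrt p},\quad\ell=\frac r\chi,\quad\eta=\frac p{128\,\ell^2r^2mT},\quad\alpha=\frac{LR\sqrt\eta}{4\Delta}.$$
Then $\alpha L=R\chi p^{3/2}/(\Delta\sqrt{128mT})$. Take $T\ge d$ so large that $\alpha L\le1/p$.

For $u\in Q=[-r,r]^p$, the constraints are
$$v\in Q,\qquad-x_d\le L/4,\qquad x_d-\alpha\langle u,v\rangle\le L/4,$$
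scaled so that all right-hand sides equal $\Delta$. They satisfy Assumption 1. An observation of the last constraint is equivalent to an observation $o=\langle u,v\rangle+N(0,1/\eta)$. With sums over all agents and all rounds before $t$, define
$$\Sigma_t=\Big(\ell^{-2}I+\eta\sum vv^\top\Big)^{-1},\qquad c_t=\eta\,\Sigma_t\sum o\,v.$$
Let $B_t$ be the ball of radius $r$ about $c_t$, and let $K_t=\operatorname{conv}(B_t\cup\{u\})$. Every agent has the loss
$$f_{i,t}(x)=\frac G3\Big[-x_d+\frac\alpha2\|v\|^2+\frac1{2L}\operatorname{dist}(v,K_t)^2\Big].$$
It is convex and smooth, and its gradient has norm at most $G$ on $\mathcal X^s$.

By the last constraint, the bracket at any feasible point is at least
$$-\frac L4-\frac\alpha2\|u\|^2+\frac\alpha2\|v-u\|^2+\frac1{2L}\operatorname{dist}(v,K_t)^2.$$
So the minimizer is $(u,\,L/4+\alpha\|u\|^2)$ in every round, and $C_T^*=0$. If a run is safe with $\max_j\mathbf{Reg}_{j,T}\le\mathcal R$, averaging over the agents gives
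$$\frac G6\sum_{i,t}\Big[\alpha\|v_{i,t}-u\|^2+\frac1L\operatorname{dist}(v_{i,t},K_t)^2\Big]\le\mathcal R.\tag{9}$$
Suppose for now that $\mathcal R\le GmTr^2/(6L)$.

**Three coupled runs.** Draw $u\sim N(0,\ell^2I)$. Then $\Pr(u\notin Q)\le2pe^{-\chi^2/2}\le0.01$. Consider three runs with the same $u$, noise and internal randomness.

- Run 1 is the real run, defined when $u\in Q$.
- Run 2 computes the gradients with $B_t$ in place of $K_t$.
- Run 3 follows Run 2 until the first round in which the running sum of $\|v_{i,t}-c_t\|^2$ over agents and rounds would exceed $4mTr^2$. From that round on, all agents play $(c_t,0)$.

In Runs 2 and 3, the gradients are functions of the actions and the past observations. In these runs, the conditional law of $u$, given the past and the current actions, is therefore $N(c_t,\Sigma_t)$, and $\Sigma_t\preceq\ell^2I$.

In Run 2, for each action $v_{i,t}\notin B_t$, let $\nu$ be the unit vector along $v_{i,t}-c_t$. Except with probability $mTe^{-\chi^2/2}\le0.01$, all these vectors satisfy $\langle\nu,u-c_t\rangle\le r$. In that case, every action has the same projection on $K_t$ as on $B_t$. Runs 1 and 2 then coincide, and $\|v_{i,t}-c_t\|\le r+\operatorname{dist}(v_{i,t},K_t)$.

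If (9) also holds, then $\sum_{i,t}\operatorname{dist}(v_{i,t},K_t)^2\le mTr^2$. Thus $\sum_{i,t}\|v_{i,t}-c_t\|^2\le4mTr^2$, and Run 3 coincides with the other two. We conclude that, with probability at least $0.97$, all three runs coincide and satisfy (9).

**Run 3 learns little.** Split $[T]$ into $\lceil p/8\rceil$ intervals of length at most $16T/p$. Let $t^\circ$ be the first round of the interval containing $t$, and let $\mathcal H$ be the span of the vectors $c_{t^\circ}$. Since $c_1=0$, we have $\dim\mathcal H\le p/8$.

The sequence $c_t$ is a martingale with $\mathbb E\|c_{T+1}\|^2\le p\ell^2$. By orthogonality of its increments,
$$\sum_t\mathbb E\|c_t-c_{t^\circ}\|^2\le\frac{16T}p\,p\ell^2\le4Tr^2.$$
It follows that
$$\mathbb E\sum_{i,t}\operatorname{dist}(v_{i,t},\mathcal H)^2\le2\cdot4mTr^2+2m\cdot4Tr^2=16mTr^2.$$
The positive semidefinite matrix $I-\Sigma_{T+1}/\ell^2$ is at most $I$, and also at most $\eta\ell^2\sum_{i,t}v_{i,t}v_{i,t}^\top$. Use the first bound on $\mathcal H$ and the second on $\mathcal H^\perp$:
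$$\mathbb E\operatorname{tr}\big(I-\Sigma_{T+1}/\ell^2\big)\le p/8+16\,\eta\ell^2mTr^2=p/4.$$
By Markov's inequality, $\operatorname{tr}\Sigma_{T+1}\ge p\ell^2/2$ with probability at least $1/2$.

Condition on the whole history, which determines the average $\bar v$ of all the $v_{i,t}$. The variable $X=\|u-c_{T+1}\|^2$ has mean $\operatorname{tr}\Sigma_{T+1}$ and satisfies $\mathbb EX^2\le3(\mathbb EX)^2$. By the Anderson and Paley–Zygmund inequalities, $\|u-\bar v\|^2\ge\frac12\operatorname{tr}\Sigma_{T+1}$ with conditional probability at least $1/12$. Thus $\|u-\bar v\|^2\ge p\ell^2/4$ with probability at least $1/24$.

**Combining the estimates.** Since $1/24>0.03$, some outcome satisfies both this inequality and (9). By convexity, $\sum_{i,t}\|v_{i,t}-u\|^2\ge mT\|\bar v-u\|^2$. Therefore
$$\mathcal R\ge\frac{G\alpha\,mTp\ell^2}{24}=\frac{GLR\,p^{3/2}\sqrt{mT}}{96\sqrt{128}\,\Delta\chi}.$$
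Because $\alpha L\le1/p$, this quantity is smaller than $GmTr^2/(6L)$. So the bound also holds in the remaining case $\mathcal R>GmTr^2/(6L)$. ∎

*Proof of Theorem 6.* We cover $\mathcal O_t$ by $2d$ convex sets, as in [20], [22], and combine their trackers using the multiplicative update of [23] with the sharing step of [24].

**The algorithm.** Run a warm-up of size $\lceil\sqrt T\rceil$. By (5), afterwards $\|M_t\|\le\epsilon:=\rho L_A/(\Delta T^{1/4})$. Compute the estimates once, and then refresh them only when $\det V_{t-\tau}$ has more than doubled since they were last computed. There are at most $\frac32d\iota$ refreshes. As in the proof of Lemma 1, the stored width is at most $\sqrt2$ times the current one. In this proof, $\hat a_{k,t}$, $M_t$ and $w_t$ denote the stored values.

For each residue class modulo $\tau$, keep one tracker for each $\xi\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Tracker $\xi$ receives the convex sets
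$$Y_t^\xi=\{u\in\mathbb B:\ \langle\hat a_{k,t},u\rangle-\sqrt d\,\langle\xi,M_tu\rangle\le b_k\ \forall k\}.$$
All trackers of a class receive the same cuts. Unrolling (1) shows that a sample from the output $\mu_t^\xi$ is obtained by drawing $\theta$ and solving one second-order cone program over paths.

Let $\hat\mu_t^\xi$ be the empirical law of $O(dT^2\log(T/\delta))$ such samples. Apply Hoeffding's inequality on a net of the pairs $(g,y)$. With probability at least $1-\delta$, the means of $h^\pm$ under $\hat\mu_t^\xi$ and $\mu_t^\xi$ differ by at most $L/T$, for all $t$, all $\xi$ and all cuts $h$. Work on this event and on $\mathcal E$.

Each class keeps weights $\pi^\xi$, initially $1/(2d)$. Let $\hat\mu_t$ be the mixture of the $\hat\mu_t^\xi$ with proportions given by these weights. Among the $2d$ points $\bar u\pm z_{\mathbf e_l}/4$ of Lemma 11(iii) for $\hat\mu_t$, let $y_t$ have the largest width. Play (2) with $\Gamma=9d^{3/2}$. When the cut $h_t$ arrives, put
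$$m_\pm^\xi=\mathbb E_{\hat\mu_t^\xi}h_t^\pm,\qquad z^\xi=\frac{m_-^\xi-2m_+^\xi}{8L}\in\Big[-\frac12,\frac14\Big],$$
and update all weights simultaneously:
$$\pi^\xi\leftarrow\Big(1-\frac1T\Big)\pi^\xi(1+z^\xi)+\frac1{2dT}\sum_{\xi'}\pi^{\xi'}(1+z^{\xi'}).$$

**Safety.** Summing Lemma 11(iii) over the basis vectors gives $\mathbb E_{\hat\mu_t}w_t\le(1+4d)w_t(y_t)$. On each $Y_t^\xi$, we have $\langle\hat a_{k,t},u\rangle-b_k\le\sqrt d\,w_t(u)$. Since $1+\frac32\sqrt d(1+4d)\le\Gamma$, the proof of Lemma 2 applies. So all actions are safe, and $\sum_te_t\le L\,\Xi(13d^{3/2})$.

**The weights.** Fix a class. By Lemma 11(i), $\sum_\xi\pi^\xi z^\xi\le0$, so the total weight never exceeds $1$. Follow any sequence $\xi_t$ that is constant on each of $S$ segments. The final total weight is at least $\frac14(2dT)^{-S}\prod_t(1+z^{\xi_t})$. Hence $\sum_t\log(1+z^{\xi_t})\le S\log(8dT)$.

Since $0\le m_\pm\le2L$, we have $z^2\le(m_-+4m_+)/(32L)$. Thus $\log(1+z)\ge z-z^2\ge3(m_--4m_+)/(32L)$, and
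$$\sum_t\big(8m_+^{\xi_t}-2m_-^{\xi_t}\big)\ge-22LS\log(8dT).\tag{10}$$

**The comparator.** Fix $\ell>0$, which is used only in the analysis. Start a new segment of the class after each refresh, and whenever $x_t^*$ is farther than $\ell$ from the minimizer $x^*$ at the start of the current segment. Then $S\le\bar S:=1+\frac32d\iota+C_T^*/\ell$.

For each segment, choose $\xi$ with $\sqrt d\langle\xi,M_tx^*\rangle\ge w_t(x^*)$. Throughout the segment,
$$\langle\hat a_{k,t},x_t^*\rangle-\sqrt d\langle\xi,M_tx_t^*\rangle\le b_k+w_t(x_t^*)-\sqrt d\langle\xi,M_tx_t^*\rangle\le b_k+2\sqrt d\,\epsilon\ell.$$
By (4), a fixed multiple $u_t=\gamma x_t^*$ lies in $Y_t^\xi$, and $\|u_t-x_t^*\|\le2\sqrt dL\epsilon\ell/\Delta$.

Apply Lemma 3 on each segment to its tracker and to $u_t$. Use (8) and (10), and sum over the classes. Over the rounds after the warm-up, this gives
$$\sum_tr_t\le\tau\Lambda C_T^*+\tau L\bar S\big(3\Lambda+22\log(8dT)\big)+10L+16L\,\Xi(13d^{3/2})+\frac{32\sqrt dL\epsilon\ell T}\Delta.$$
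Take $\ell=T^{-3/8}\sqrt{1+C_T^*}$, apply (7), and add the cost of the warm-up. ∎

### D. Non-convex Part

*Proof of Theorem 7.* Convexity of the losses was used only in (7). Under (3), we have instead $0\le f_t(x_t)-f_t(x_t^*)\le mGr_t/\kappa$. This proves the first claim.

Now let Assumption 5 hold, and let $x\ne x_t^*$ be feasible. The set $q([x,x_t^*])$ is convex and homeomorphic to an interval, so it is the segment from $q(x)$ to $q(x_t^*)$. Differentiating at $x$ gives
$$J_q(x)(x_t^*-x)=c\,\big(q(x_t^*)-q(x)\big)$$
for some $c\ge0$. Comparing norms shows that $c\ge W^{-2}$. With $\tilde f_t=\sum_i\tilde f_{i,t}$,
$$\langle\nabla f_t(x),x-x_t^*\rangle=c\,\langle\nabla\tilde f_t(q(x)),q(x)-q(x_t^*)\rangle\ge c\,\big(f_t(x)-f_t(x_t^*)\big).$$
The last difference is nonnegative, so (3) holds with $\kappa=W^{-2}$. ∎

*Proof of Theorem 8.* Put $H=\lceil\log_2(T+1)\rceil$ and $\epsilon=1/(45dH)$. Run a warm-up of size
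$$N_0=\big\lceil(90\,dHW^2LL_A\rho/\Delta^2)^2\big\rceil,$$
which is polylogarithmic in $T$. By (5), in every later round the function
$$\varphi(z)=\frac{2WL}\Delta\,w_t(q^{-1}(z))$$
is $\epsilon$-Lipschitz. It vanishes at the origin. Define
$$\mathcal K_t=\operatorname{conv}q(\mathcal P_t),\qquad\mathcal U_t=\{z:\ [p,z]\subseteq q(\mathcal O_t)\ \text{ for all }p\in\mathcal K_t\}.$$
Both are compact subsets of $W\mathbb B$. On $\mathcal E$, convexity of $q(\mathcal X^s)$ gives $\mathcal K_t\subseteq q(\mathcal X^s)\subseteq\mathcal U_t$. Applying (4) with $c=2w_t(x)$ to a point $x\in\mathcal O_t$ shows that
$$\operatorname{dist}(z,\mathcal K_t)\le\varphi(z)\qquad\forall z\in q(\mathcal O_t).\tag{11}$$

**The algorithm.** Run the $\tau$ trackers on the ball $W\mathbb B$, with the sets $\mathcal U_t$. If $\mathcal U_t$ is empty, which cannot happen on $\mathcal E$, play the origin from then on. Let $\bar z$ be the mean of $\mu_t$. For $k=0,\dots,H$, put
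$$Z_k=\bar z+\tfrac kH\big(Z(\mu_t)-\bar z\big),\qquad S_k=\max_{Z_k}\varphi.$$
The numbers $S_k+WL/T$ lie between $WL/T$ and $2^HWL/T$. So some $k<H$ satisfies
$$S_{k+1}\le2S_k+WL/T.$$
Take the least such $k$. Let $y_t$ maximize $\varphi$ on $Z_k$, and let $p_t$ be the projection of $y_t$ on $\mathcal K_t$. Play $x_t=q^{-1}(p_t)$, and use the cut through $y_t$ with
$$g_t=J_q(x_t)^{-\top}\nabla f_t(x_t)/(mGW).$$
When $\mathcal U_t$ is nonempty, $\mathcal K_t\subseteq q(\mathcal O_t)$. So all actions lie in $\mathbb B$, and Lemma 1 applies. On $\mathcal E$, all actions are safe.

**The cost of projection.** We bound $e_t=\|y_t-p_t\|$. Let $\|\cdot\|_Z$ be the norm with unit ball $Z(\mu_t)-\bar z$. It is defined on the span of the support of $z-\bar z$, where $z\sim\mu_t$, and its dual norm is $g\mapsto\frac14\mathbb E|\langle g,z-\bar z\rangle|$. Expanding $z-\bar z$ in an Auerbach basis gives $\mathbb E\|z-\bar z\|_Z\le4d$. Put
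$$\omega_z=\frac1{H(1+\|z-\bar z\|_Z)}\in(0,1].$$
Then $\mathbb E[1/\omega_z]\le5dH$. Also $y_t+\omega_z(z-y_t)\in Z_{k+1}$, by the triangle inequality.

Suppose $e_t>0$, and let $\nu=(y_t-p_t)/e_t$. The set $\mathcal K_t$ lies in the half-space $\langle\nu,\cdot-p_t\rangle\le0$. Let $z$ be in the support of $\mu_t$. Since $z\in\mathcal U_t$, the point $p_t+\omega_z(z-p_t)$ lies in $q(\mathcal O_t)$. It is also within $e_t$ of $Z_{k+1}$. By (11),
$$\omega_z\langle\nu,z-p_t\rangle\le\varphi\big(p_t+\omega_z(z-p_t)\big)\le S_{k+1}+\epsilon e_t\le2\varphi(p_t)+WL/T+3\epsilon e_t.$$
Divide by $\omega_z$ and apply Lemma 11(ii) to $X=\langle\nu,\cdot-p_t\rangle$:
$$e_t=X(y_t)\le\tfrac{15}2dH\big(2\varphi(p_t)+WL/T+3\epsilon e_t\big).$$
The coefficient of $e_t$ on the right is $1/2$. Moreover $e_t\le WL$, because $0\in\mathcal K_t$. Therefore
$$e_t\le WL\min\{1,\ 60dH\,w_t(x_t)/\Delta\}+15dHWL/T.$$

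**The regret.** Let $r_t=\langle g_t,p_t-q(x_t^*)\rangle$. By convexity of $\sum_i\tilde f_{i,t}$,
$$0\le f_t(x_t)-f_t(x_t^*)\le mGW\,r_t.$$
The points $q(x_t^*)\in\mathcal U_t$ have path-length at most $WC_T^*$. The proof of Theorem 4, with $WL$ in place of $L$, now gives
$$\mathbf{Reg}_{j,T}\le2mGL(dN_0+\tau)+mGW^2\Big[\tau\Lambda(3L+C_T^*)+16L\big(\Xi(60dH)+15dH\big)\Big].$$
This is $\tilde O(\sqrt T+C_T^*)$. ∎
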